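# Learning in Markov Decision Processes under Many Constraints: Regret Governed by the Variance of an Optimal Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent controls an unknown Markov Decision Process (MDP) with $S$ states and $A$ actions for $T$ steps, and seeks a large reward subject to $M$ average cost constraints. Singh, Gupta and Shroff bound the reward and cost regrets by $\tilde O(T_MS\sqrt{AT})$, where $T_M$ is a worst-case hitting time. Later bounds replace $T_M$ by the bias span $H$ of an optimal policy.

We give a polynomial-time algorithm whose $i$-th regret is $\tilde O(\sigma_i\sqrt{SAT})$, plus a term that grows only polylogarithmically in $T$. Here $\sigma_i^2$ bounds the long-run variance of the $i$-th bias function under an optimal policy. In the leading term $H$ and $M$ appear only inside a logarithm, and $T_M$ and the diameter do not appear. Neither strict feasibility nor ergodicity is needed. The leading term is optimal up to logarithms, and the always valid choice $\sigma_i^2=4H$ gives the minimax rate $\tilde O(\sqrt{HSAT})$ for any number of constraints. We also deduce a guarantee for constraints that must hold at every time on every sample path.

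## 1. Introduction

In a constrained Markov Decision Process (CMDP), each action earns a reward and consumes several resources. A learner that does not know the transition probabilities is judged by $M+1$ regrets: its shortfall in reward, and its overspending of each resource. Existing bounds multiply $\sqrt T$ by a worst-case time scale of the MDP, which can be far larger than the noise an optimal policy experiences.

For example, take a link that earns reward $1$ while it works. It fails with probability $\tau^{-2}$ per step, and recovers with probability $\tau^{-1}$ per step. Its diameter and worst-case hitting time equal $\tau^2$, and its bias span is of order $\tau$. Yet the variance defined in (1) below is at most $2$. We show that this variance determines the coefficient of $\sqrt{SAT}$, separately for the reward and for each cost.

### 1.1 Previous Works

**Average Constraints.** Theorem 1 of Singh et al. (2020) states the bound $34\,T_MS\sqrt{AT\log(T/\delta)}$ on all $M+1$ regrets of a feasible CMDP with $T_M<\infty$. This is the result we improve.

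Chen et al. (2022) study one constraint. For strictly feasible ergodic CMDPs they obtain $\tilde O(\sqrt T)$ reward regret and $\tilde O(1)$ cost regret, with polynomial factors in mixing and hitting times. For weakly communicating CMDPs they obtain $\tilde O(T^{2/3})$ efficiently and $\tilde O(HS\sqrt{AT})$ inefficiently. Ghosh et al. (2023) and Yu, Baek and Lee (2026) treat linear models.

The closest efficient result is that of Yu, Bae and Lee (2026). For weakly communicating CMDPs with one constraint, known spans and a known Slater margin $\zeta$, they obtain $\tilde O(\sqrt T)$ for both regrets. Their reward regret is $\tilde O(H^2S^2A\sqrt T/\zeta)$.

**No Constraints.** Jaksch et al. (2010) prove the lower bound $\Omega(\sqrt{DSAT})$ for diameter $D$. Zhang and Ji (2019) and Boone and Zhang (2024) attain $\tilde O(\sqrt{HSAT})$ for large $T$. Variance-dependent bounds are due to Talebi and Maillard (2018) and, in optimal form, to Zamir et al. (2026). The latter measure variance along the learner's trajectory, and have much smaller lower-order terms than ours. We know of no such bound for average-reward CMDPs.

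**Techniques.** We borrow the following ideas:

- occupation measures (Altman, 1999) and doubling episodes (Jaksch et al., 2010);
- known and unknown state-action pairs (Brafman and Tennenholtz, 2002);
- a bonus inversely proportional to the visit count, analyzed through a quadratic potential (Lee and Oh, 2025);
- subtracting a reference function (Zhang et al., 2020), and estimating from the latest batch only (Zhang et al., 2024);
- controlling a vector through separating hyperplanes (Blackwell, 1956).

### 1.2 Contributions

1. We propose the algorithm VAR-CMDP. With high probability its $i$-th regret has leading term $\tilde O(\sigma_i\sqrt{SAT})$, simultaneously at all times (Theorem 2). Its running time is polynomial, including in $M$.
2. Under exactly the assumptions of Theorem 1 of Singh et al. (2020), the variances and the span need not be known when $T$ is large (Theorem 3).
3. The leading term is optimal up to logarithms (Theorem 4).
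4. Hard constraints can be met surely, with $\tilde O(\sqrt T)$ regret against the optimal value of the average-cost problem (Theorem 5).

The additive term in Theorem 2 is a polynomial of high degree, which we have not optimized. The improvement therefore concerns long horizons, and earlier bounds can be better for short ones.

## 2. Preliminaries

The state and action spaces $\mathcal S,\mathcal A$ have sizes $S\ge2$ and $A$. For $z=(s,a)$, the unknown law of the next state is $p_z$. We write $p_z\varphi$ and $\operatorname{Var}_{p_z}(\varphi)$ for the mean and variance of $\varphi$ under $p_z$. The reward $r$, costs $c_1,\dots,c_M$ and thresholds $c_i^{ub}$ are known.

For a stationary randomized policy $\pi$, the symbol $\mathbb E^\pi_s$ averages over $a\sim\pi(\cdot|s)$ and $s'\sim p_z$, where $z=(s,a)$. Vectors are indexed by $0,\dots,M$ and compared coordinatewise. A scalar added to a vector is added to every coordinate. The span of a function is its maximum minus its minimum.

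Let $T_M$ be the largest expected time to reach one state from another, over all stationary policies. Following Singh et al. (2020), we call the MDP *unichain* if $T_M<\infty$.

## 3. Problems Studied

### 3.1 Average Costs

Let $r^*$ be the largest average reward attainable with average costs at most $c_i^{ub}$. It is not known to the agent. Put
$$g_0=r^*-r,\qquad g_i=c_i-c_i^{ub}\quad(i\ge1),\qquad \Delta^{(i)}(T')=\sum_{t=1}^{T'}g_i(s_t,a_t).$$
Thus $\Delta^{(0)}$ is the reward regret and the others are the cost regrets.

In a unichain MDP, let $\mu_\pi$ be the stationary state-action law of $\pi$, and let $h_i^\pi$ be its bias function for $g_i$. Define
$$\sigma_i(\pi)^2=\sum_z\mu_\pi(z)\operatorname{Var}_{p_z}(h_i^\pi).\tag{1}$$

### 3.2 Hard Sample-Path Constraints

The second problem additionally requires that, on every sample path,
$$\Delta^{(i)}(T')\le0\qquad\text{for all }T'\le T,\ i\ge1.\tag{2}$$

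### 3.3 List of Assumptions

**Assumption 1.** The quantities $|r|$, $|c_i|$ and $|c_i^{ub}|$ are at most $1$.

**Assumption 2.** The agent is given $H\ge1$ and $\sigma_0,\dots,\sigma_M>0$. There exist a stationary policy $\pi^*$ and functions $h_i:\mathcal S\to[0,H]$, $v_i:\mathcal S\to[0,H^3]$, all unknown, such that for every $s$ and $i$,
$$\mathbb E_s^{\pi^*}[g_i(z)+h_i(s')]\le h_i(s),\tag{3}$$
$$\mathbb E_s^{\pi^*}[\operatorname{Var}_{p_z}(h_i)+v_i(s')]\le\sigma_i^2+v_i(s).\tag{4}$$

Condition (3) holds whenever an optimal stationary policy has state-independent averages and bias spans at most $H$. This is the setting of Chen et al. (2022) and Yu, Bae and Lee (2026). Condition (4) bounds the long-run average of $\operatorname{Var}_{p_z}(h_i)$ under $\pi^*$. Nothing is assumed about other policies.

**Lemma 1.**

(a) If (3) holds, then (4) holds with $\sigma_i^2=4H$ for suitable $v_i$.

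(b) In a feasible unichain CMDP, every optimal stationary $\pi^*$ satisfies (3)–(4) for any $H\ge2T_M$ and $\sigma_i\ge\sigma_i(\pi^*)$. Moreover $\sigma_i(\pi^*)^2\le8T_M$.

The proof is in Appendix F. The next assumption is used only in Section 5.

**Assumption 3.** For a known $\zeta>0$, each state has a *cheap* action whose costs are at most $c_i^{ub}-\zeta$ for all $i\ge1$.

## 4. VAR-CMDP: A Learning Algorithm for CMDPs

The agent normally follows an optimistic stationary policy. We call these steps *regular*. The bias vector of this policy depends on the data and may have large variance, so the agent compares its increments with a low-variance reference fixed in advance.

Consider a weighting $\lambda$ of the $M+1$ regrets. If no policy can quickly reduce the $\lambda$-weighted regret, the bias increments and the reference nearly agree in direction $\lambda$. In the other directions they may disagree, but there the accumulated error can be removed by short *excursions*.

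**Parameters.** For a sufficiently large absolute constant $C_0$, let
$$K=\left\lceil\frac{2H}{\min\{1,\sigma_0,\dots,\sigma_M\}}\right\rceil,\qquad L=\left\lceil C_0\log\frac{2SAK(M+1)T}{\delta}\right\rceil,\qquad \Lambda=SAKL.$$
Let $\alpha$ be the largest power of $1/2$ not exceeding $\min\{\sqrt{SAL\log(2T)/T},\ \Lambda^{-40}\}$, and put
$$\kappa=\alpha\Lambda^5,\qquad \ell=\Lambda^9,\qquad n_0=\Lambda^{38},\qquad m=\lceil T/\Lambda^4\rceil.$$
For a reward target $\theta\in[-1,1]$, define
$$f^\theta(z)=\left(\frac{\theta-r(z)}{\sigma_0},\frac{g_1(z)}{\sigma_1},\dots,\frac{g_M(z)}{\sigma_M}\right)\in[-K,K]^{M+1}.$$

**Episodes.** The regular plays of $z$ numbered $2^j,\dots,2^{j+1}-1$ form its *block* $j$, for $j\ge0$. An episode ends after a regular step that either completes a block or is the $m$-th regular step of the episode.

Suppose the next regular play of $z$ lies in block $j$. Let $N_z(s')$ count its transitions to $s'$ in block $j-1$, with all counts zero if $j=0$. Set $n(z)=2^j$ and
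$$\hat p_z(s')=\frac{N_z(s')+1/S}{1+\sum_{s''}N_z(s'')},\qquad b(z)=\min\left\{\frac{L}{\alpha n(z)},\Lambda\right\},\qquad\beta(z)=6\alpha+b(z).$$

**Weightings.** A pair is *known* once it has been played $n_0$ times, in steps of either kind. Its coarse estimate $\tilde p_z$ is the empirical law of these first $n_0$ transitions.

Let $\mathcal W$ be the polytope of all $(\lambda,W)$ such that $\lambda$ is a probability vector on $\{0,\dots,M\}$, $W\in[0,K\ell]^{\mathcal S}$, and
$$W(s)\ge-\langle\lambda,f^\theta(z)\rangle+(1-1/\ell)\,\tilde p_zW\tag{5}$$
for every $z=(s,a)$ known at the start of the episode. Informally, $W(s)$ bounds the reduction in weighted regret available from $s$. For $x\in\mathbb R^{M+1}$, let
$$\rho(s,s',x)=\max\Big\{\big|\min\{W(s'),3\Lambda\}-W(s)+\langle\lambda,x\rangle\big|:\ (\lambda,W)\in\mathcal W,\ W(s)\le\Lambda\Big\}.\tag{6}$$
A maximum over the empty set is $0$. The function $\rho$ is convex in $x$, and is at most $4\Lambda$ when $\|x\|_\infty\le\Lambda$.

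**Planning.** A *label* for $z=(s,a)$ is a map $y:\mathcal S\to[-K,K]^{M+1}$. It serves as a guess for the normalized bias increments out of $s$. Let $q$ be the piecewise linear interpolant of the square on $[-4\Lambda,4\Lambda]$ with mesh $\Lambda^{-3}$, so that $x^2\le q(x)\le x^2+\Lambda^{-6}$. Define
$$\Gamma_i(z,y)=f_i^\theta(z)-\beta(z)+\sum_{s'}\hat p_z(s')\Big[\alpha\,q\big(y_i(s')-\hat p_zy_i\big)+\kappa\,q\big(\rho(s,s',y(s'))\big)\Big].$$

The agent seeks a distribution $\mu$ on pairs, labels $y_z$, and numbers $F_i(s,s')$ such that, for all $s,s',i$,
$$\sum_a\mu(s,a)=\sum_z\mu(z)\hat p_z(s),\tag{7}$$
$$0\le F_i(s,s')\le2K\sum_a\mu(s,a)\hat p_{s,a}(s'),\tag{8}$$
$$\sum_a\mu(s,a)\,\Gamma_i\big((s,a),y_{s,a}\big)\le\sum_{s'}\big(F_i(s',s)-F_i(s,s')\big).\tag{9}$$
After a change of variables this is a linear program (Appendix E).

In episode $k$, the target $\theta_k$ is the largest multiple of $1/T$ in $[-1,\theta_{k-1}]$ for which the program is feasible, with $\theta_0=1$. Write $\mathcal W_k$ for the corresponding polytope. Targets decrease and known pairs accumulate, so
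$$\mathcal W_{k+1}\subseteq\mathcal W_k.\tag{10}$$

All entries of $\hat p$ are positive, so the policy $\pi(a|s)\propto\mu(s,a)$ is well defined. Let $\hat{\mathbb E}^\pi_s$ denote $\mathbb E^\pi_s$ with $\hat p$ in place of $p$. By Lemma 12, solving Poisson equations yields $u:\mathcal S\to[0,2SK]^{M+1}$ with
$$\hat{\mathbb E}_s^\pi[\Gamma(z,y_z)+u(s')]\le u(s)\qquad\text{for all }s.\tag{11}$$

**Debts.** During block $j\ge2$ of $z$, the *reference* $\bar y_z$ is the average of the labels in force at the plays of $z$ in block $j-2$. For $j\le1$ it is zero. For $z=(s,a)$ put
$$w_z(s')=u(s')-u(s)-\bar y_z(s').$$

Let $\mathcal P_k(s)$ be the set of regular steps taken at $s$ in episode $k$. When the episode ends, for each $s$ with $\mathcal P_k(s)\neq\emptyset$ the agent computes
$$x_k(s)=\sum_{t\in\mathcal P_k(s)}\big(w_{z_t}(s_{t+1})-\hat p_{z_t}w_{z_t}\big),$$
$$R_k(s)=\max\big\{\langle\lambda,x_k(s)\rangle_+:\ (\lambda,W)\in\mathcal W_k,\ W(s)\le\Lambda\big\}.$$
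It then overwrites the *debt* of $s$ by $d(s)=x_k(s)-R_k(s)$.

**Excursions.** An excursion from $s$ plays at least one action, after which its policy may stop at any state. The set of known pairs is frozen at its start. Its *score* is a vector that accumulates as follows.

- A known pair $z$ adds $f^\theta(z)$, where $\theta$ is the current target. The excursion then ends with probability $1/\ell$.
- An unknown pair adds $-K\ell$ to every coordinate and ends the excursion.

Let $\mathcal J(s)\subseteq[-K\ell,K\ell]^{M+1}$ be the polytope of expected scores attainable under $\tilde p$.

> **Algorithm 1: VAR-CMDP**
>
> **Input:** $T,\delta,H,\sigma_0,\dots,\sigma_M$. **Initialize:** $d(s)=0$ for all $s$.
>
> **for** episodes $k=1,2,\dots$ **do**
>
> 1. Compute $\theta_k$, $\pi$, the labels and $u$. If no target is feasible, act arbitrarily until time $T$.
> 2. Until the episode ends, do one of the following at the current state $s$.
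>    - If $\max_id_i(s)>K\ell$, find $J\in\mathcal J(s)$ and $\nu\in[0,1]$ with $J+\Lambda+\nu d(s)\le0$. Run an excursion policy attaining $J$, and set $d(s)\leftarrow(1-\nu)d(s)$.
>    - Otherwise take a regular step. Play an action maximizing $(N(s)+1)\pi(a|s)-N(s,a)$, where $N$ counts the earlier regular steps of this episode.
> 3. Update the debts.

Lemma 9 shows that the required $J$ and $\nu$ always exist.

### 4.1 Performance of VAR-CMDP

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $T\ge1$ and $\delta\in(0,1)$. From any initial state, with probability at least $1-\delta$, VAR-CMDP satisfies
$$\Delta^{(i)}(T')\le C\sigma_i\Big(\sqrt{SAT\,L\log(2T)}+\Lambda^{48}\Big)\qquad\text{for all }T'\le T,\ 0\le i\le M,\tag{12}$$
where $C$ is an absolute constant. Its running time is polynomial in $S,A,M,K,T$ and $\log(1/\delta)$.

An agent that knows only $H$ can take $\sigma_i^2=4H$ by Lemma 1. Then $K=\lceil2H\rceil$, and all regrets have leading term $\tilde O(\sqrt{HSAT})$.

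### 4.2 Learning Without Prior Knowledge

For a feasible unichain CMDP, let $\bar\sigma_i$ be the supremum of $\sigma_i(\pi)$ over optimal stationary policies. Lemma 1 gives $\bar\sigma_i\le\sqrt{8T_M}$.

**Theorem 3.** There is an algorithm with inputs $T$, $\delta$ and $\gamma\in(0,1]$, running in polynomial time for fixed $\gamma$, with the following property. For every feasible unichain CMDP satisfying Assumption 1 there is a $T_0$, depending on the CMDP, $\delta$ and $\gamma$, such that for $T\ge T_0$, with probability at least $1-2\delta$,
$$\max_{T'\le T}\Delta^{(i)}(T')\le C'(\bar\sigma_i+\gamma)\sqrt{SAT}\,\log T\qquad\text{for all }i.$$
Here $C'$ is an absolute constant.

### 4.3 Achievable Regrets

Rescaling the construction of Jaksch et al. (2010) shows that the leading term of (12) has the right order.

**Theorem 4.** Let $S,A\ge10$, let $H\ge20\log_AS$ be an integer, and let $T\ge HSA$. Fix positive $\sigma_0,\dots,\sigma_M$ and an index $i$ with $\sigma_i^2\le4H$. For every algorithm there is a CMDP satisfying Assumptions 1 and 2 on which
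$$\mathbb E\,\Delta^{(i)}(T)\ge0.0075\,\sigma_i\sqrt{SAT}.$$

## 5. Hard Sample-Path Constraints on Costs

Under (2), Singh et al. (2020) measure regret against a finite-buffer policy whose average reward may be below $r^*$. Since (12) holds at all times, the usual device of first building a reserve lets us compete with $r^*$ itself.

Let $B_i$ be the right side of (12), and let $T_1=\lceil(2+\max_{i\ge1}B_i)/\zeta\rceil$. The rule **VAR-HARD** plays cheap actions for $T_1$ steps and then starts VAR-CMDP. If a cost regret subsequently exceeds $-2$, it returns to cheap actions permanently.

**Theorem 5.** Under Assumptions 1–3, VAR-HARD satisfies (2) on every sample path. With probability at least $1-\delta$, it also satisfies $\Delta^{(0)}(T)\le B_0+2T_1$.

## Appendix A. Proof of Theorem 2

Throughout, $O(\cdot)$ hides absolute constants, and $C_0$ is large enough that $L\ge224$. We replace $h_i,v_i$ by $h_i/\sigma_i\in[0,K]$ and $v_i/\sigma_i^2\in[0,K^3]$. Then (3) holds with $f_i^\theta$ in place of $g_i$ whenever $\theta\le r^*$, and (4) holds with $1$ in place of $\sigma_i^2$.

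A subscript $t$ refers to the pair played at time $t$ and the episode containing $t$. An excursion in progress at time $T$ is continued to its end for the purpose of the analysis. Put
$$e(z)=\alpha+b(z)/\Lambda,\qquad B=\alpha T+SAL\log(2T)/\alpha.$$

Each pair starts at most $\log_2(2T)$ blocks, and each block contributes at most $L/\alpha$ to $\sum_tb_t$. Hence there are at most $2\Lambda^4$ episodes, and
$$\sum_{t\text{ regular}}(\beta_t+e_t)=O(B),\qquad \Lambda^{40}\le B=O\big(\sqrt{SATL\log(2T)}+\Lambda^{42}\big).\tag{13}$$

Call $z$ *mature* if $n(z)\ge2n_0$. A mature pair is known at the start of the episode. Every other pair has $b(z)=\Lambda$.

### Confidence Events

**Lemma 6.** With probability at least $1-\delta$, all of the following hold.

(a) We have $\|\hat p_z-p_z\|_1\le1/(K\ell^2)$ whenever $z$ is mature, and $\|\tilde p_z-p_z\|_1\le1/(K\ell^2)$ whenever $z$ is known.

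(b) In every episode, for all $z,i$ and $\varphi\in\{h_i,\bar y_{z,i}\}$,
$$|(\hat p_z-p_z)\varphi|\le\tfrac\alpha8\operatorname{Var}_{p_z}(\varphi)+b(z)/2.$$

(c) For all $i$ and $T'\le T$, with sums over regular $t\le T'$,
$$\sum_t\big(\bar y_{t,i}(s_{t+1})-p_t\bar y_{t,i}\big)\le\tfrac\alpha8\sum_t\operatorname{Var}_{p_t}(\bar y_{t,i})+L/\alpha.$$

(d) Let $I$ be any initial segment of the regular plays of a pair $z$ in an episode. For all $\varphi:\mathcal S\to\mathbb R$ and $\tau>0$ with $\tau\|\varphi\|_\infty\le1$,
$$\sum_{t\in I}\big(\varphi(s_{t+1})-\hat p_z\varphi\big)\le\tau|I|\,\hat p_z\varphi^2+SL/\tau.$$

(e) No excursion lasts more than $\ell L$ steps. For every $Q$, the scores $Z_j$ and planned scores $J_j$ of the first $Q$ excursions satisfy
$$\sum_{j\le Q}Z_j\le\sum_{j\le Q}J_j+3Q+4\Lambda^{21}.$$

*Proof.* Let $\iota=L/224$. If $Y_t$ is adapted and $|Y_t|\le1/\tau$, then with probability at least $1-2e^{-\iota}$, all partial sums satisfy
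$$\Big|\sum_t(Y_t-\mathbb E_{t-1}Y_t)\Big|\le\tau\sum_t\mathbb E_{t-1}Y_t^2+\iota/\tau.\tag{14}$$
This follows from $e^x\le1+x+x^2$ on $[-1,1]$ and Ville's maximal inequality. We use (14) at most $(2SA(M+1)T)^{O(1)}$ times, so a union bound suffices when $C_0$ is large.

*Parts (a) and (d).* Fix $z,s'$, and abbreviate $p=p_z(s')$, $\hat p=\hat p_z(s')$ and $n=n(z)$. Apply (14) to transition indicators, for dyadic $\tau\in[1/(2T),1]$. Do so in each episode, in each block, and for the first $n_0$ plays. Among $N$ such plays, the number $N'$ leading to $s'$ satisfies
$$|N'-Np|\le\tau Np+2\iota/\tau\qquad\text{for all }\tau\in(0,1].$$
Here $\tau$ is rounded down to a dyadic value, and the case $\tau<1/T$ is trivial.

Applying this to the previous block and allowing for the smoothing gives $n|\hat p-p|\le\tau np+6\iota/\tau$, which is trivial when $n=1$. Summing over $s'$ with $\tau=\frac12\sqrt{SL/n_0}$ proves (a) for $\hat p$, since $\sqrt{SL/n_0}\le1/(K\ell^2)$. The same argument applies to $\tilde p$.

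Taking $\tau=1/2$ gives $np\le2n\hat p+24\iota$. Within an episode $N\le n$, so
$$|N'-N\hat p|\le4\tau N\hat p+56\iota/\tau.$$
Replace $\tau$ by $\tau|\varphi(s')|/4$, multiply by $|\varphi(s')|$, and sum over the states with $\varphi(s')\ne0$. This proves (d).

*Parts (b) and (c).* The reference for block $j$ is determined before block $j-1$ begins, and $\hat p_z$ uses block $j-1$ only. Thus (14) applies on that block to $\varphi(s_{t+1})-p_z\varphi$, with $\tau=\alpha/8$. Including the smoothing, the deviation is at most
$$\tfrac\alpha8\operatorname{Var}_{p_z}(\varphi)+\frac{16\iota/\alpha+4K}{n(z)}\le\tfrac\alpha8\operatorname{Var}_{p_z}(\varphi)+\frac{L}{2\alpha n(z)}.$$
It is also always at most $2K\le\Lambda/2$. This proves (b). Part (c) is (14) with $\tau=\alpha/8$.

*Part (e).* The length $N$ of an excursion satisfies $\Pr(N>x)\le(1-1/\ell)^x$ for integers $x\ge0$. So the length bound fails with probability at most $Te^{-L}$.

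Condition on the past at the start of an excursion. Let $V_i$ be the continuation value of its policy under $\tilde p$, so that $|V_i|\le K\ell$. Telescoping the Bellman equation shows that $\mathbb EZ_i-J_i$ is the expected sum of $(1-1/\ell)(p_z-\tilde p_z)V_i$ over the known pairs played. Under (a) this is at most $1$.

Clip $Z_i$ to $[-2K\ell L,2K\ell L]$. This has no effect if $N\le\ell L$, and changes the mean by at most $K\,\mathbb E(N-\ell L)_+\le K\ell e^{-L}\le1$. Now apply (14) to the clipped scores with $\tau=(2K\ell L)^{-2}$. ∎

From here on we work on this event. Treating mature and other pairs separately, part (a) gives
$$\alpha\Lambda^9\|\hat p_z-p_z\|_1\le e(z).\tag{15}$$

### Optimism

The next lemma is the main structural step. It says that the increments of any bounded bias vector make $\rho$ small on average.

**Lemma 7.** Fix an episode and a target, and write $f=f^\theta$. Suppose that a stationary policy $\pi'$ and $U:\mathcal S\to[0,\Lambda]^{M+1}$ satisfy
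$$\hat{\mathbb E}_s^{\pi'}[f(z)+U(s')-\beta(z)]\le U(s)+1/\ell\qquad\text{for all }s.$$
Then there is $\psi:\mathcal S\to[0,\alpha\Lambda^9]$ such that
$$\hat{\mathbb E}_s^{\pi'}\big[\kappa\,\rho(s,s',U(s')-U(s))^2+\psi(s')-e(z)\big]\le\psi(s)\qquad\text{for all }s.$$

*Proof.* Fix an ordered pair $(s_1,s_2)$ for which the set in (6) is nonempty. Let $(\lambda,W)$ attain $\rho(s_1,s_2,U(s_2)-U(s_1))$. Put
$$G=\langle\lambda,U\rangle+W,\qquad Y=\min\{G,3\Lambda\}.$$
Then $G(s_1)\le2\Lambda$, and
$$\rho(s_1,s_2,U(s_2)-U(s_1))\le4|Y(s_2)-Y(s_1)|.\tag{16}$$
Indeed, if $G(s_2)\le3\Lambda$, the left side equals $|Y(s_2)-Y(s_1)|$. Otherwise this difference is at least $\Lambda$, while $\rho\le4\Lambda$.

We claim that for every $s$,
$$\hat{\mathbb E}_s^{\pi'}Y(s')\le Y(s)+\xi(s),\qquad\xi(s)=11\Lambda/\ell+2\ell\,\hat{\mathbb E}^{\pi'}_s\beta(z).\tag{17}$$
This is immediate if $G(s)\ge3\Lambda$. Otherwise $W(s)\le3\Lambda$, and we consider each $z=(s,a)$.

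If $z$ is mature, (5) first gives $\tilde p_zW\le8\Lambda$. Using (5) again, together with Lemma 6(a),
$$\hat p_zW\le W(s)+\langle\lambda,f(z)\rangle+(8\Lambda+2)/\ell.$$
If $z$ is not mature, then $b(z)=\Lambda$, so
$$\hat p_zW\le K\ell\le W(s)+\langle\lambda,f(z)\rangle+\ell b(z).$$
Average over $a$ and add the $\lambda$-weighted hypothesis on $U$. The terms involving $f$ cancel, leaving $\hat{\mathbb E}^{\pi'}_sG(s')\le G(s)+\xi(s)$. Since $Y\le G$ and $Y(s)=G(s)$, this proves (17).

Apply Lemma 11 to $Y$ with $R=3\Lambda$. Sum over the at most $S^2$ pairs $(s_1,s_2)$, multiply by $16\kappa$, and use (16). We obtain a function $\psi$ with $0\le\psi\le144\kappa S^2\Lambda^2$ and
$$\hat{\mathbb E}_s^{\pi'}\big[\kappa\rho(s,s',U(s')-U(s))^2+\psi(s')\big]\le\psi(s)+96\kappa S^2\Lambda\,\xi(s).$$
Since $S\le\Lambda/L$, we have $\psi\le\alpha\Lambda^9$. The last term is at most
$$1056\,\alpha/L^2+192\,\alpha\Lambda^{17}L^{-2}\,\hat{\mathbb E}^{\pi'}_s\beta(z)\le\hat{\mathbb E}^{\pi'}_se(z).\qquad∎$$

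**Lemma 8.** In every episode, (7)–(9) is feasible for every $\theta\in[-1,r^*]$. Consequently $\theta_k\ge r^*-1/T$ for all $k$.

*Proof.* Use $\pi^*$ and the labels $y_z(s')=h(s')-h(s)$. We have $K\|\hat p_z-p_z\|_1\le1/\ell+b(z)$. So by (3), Lemma 7 applies to $(\pi^*,h)$ and provides a function $\psi$. Set
$$\phi_i=h_i+2\alpha v_i+\psi\in[0,2K].$$

By (3) and Lemma 6(b),
$$\hat{\mathbb E}^{\pi^*}_s[f_i(z)+h_i(s')]\le h_i(s)+\hat{\mathbb E}^{\pi^*}_s\big[\tfrac\alpha8\operatorname{Var}_{p_z}(h_i)+b(z)/2\big].$$
By (4) and (15),
$$\hat{\mathbb E}^{\pi^*}_s\big[\alpha\operatorname{Var}_{p_z}(h_i)+\alpha\operatorname{Var}_{\hat p_z}(h_i)+2\alpha v_i(s')\big]\le2\alpha+2\alpha v_i(s)+\hat{\mathbb E}^{\pi^*}_se(z).$$
Using $q$ in place of the square adds at most $2\alpha$ to $\Gamma_i$. Adding these inequalities to that of Lemma 7 gives
$$\hat{\mathbb E}^{\pi^*}_s[\Gamma_i(z,y_z)+\phi_i(s')]-\phi_i(s)\le\hat{\mathbb E}^{\pi^*}_s[4\alpha+2e(z)+b(z)/2-\beta(z)]\le0.$$

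Let $\mu$ be the stationary law of $\pi^*$ under $\hat p$, and let
$$F_i(s,s')=\phi_i(s')\sum_a\mu(s,a)\hat p_{s,a}(s').$$
Then (7) and (8) hold. Multiplying the preceding inequality by $\sum_a\mu(s,a)$ gives (9). The bound on $\theta_k$ follows by induction on $k$. ∎

### Debts and References

**Lemma 9.** Whenever $\max_id_i(s)>K\ell$, there are $J\in\mathcal J(s)$ and $\nu\in[0,1]$ with $J+\Lambda+\nu d(s)\le0$.

*Proof.* The debt $d=d(s)$ is a nonnegative multiple of $x_k(s)-R_k(s)$ for an earlier episode $k$. Let $\mathcal C$ be the cone generated by $\mathcal J(s)+\Lambda$ and the nonnegative orthant. It is finitely generated, hence closed.

Suppose $-d\notin\mathcal C$. Separation gives a probability vector $\lambda$ with $\langle\lambda,d\rangle>0$ and $\langle\lambda,J\rangle\ge-\Lambda$ for all $J\in\mathcal J(s)$.

Let $W$ be the optimal value function for maximizing $-\langle\lambda,\text{score}\rangle$ under $\tilde p$, with immediate stopping also allowed. Then $0\le W\le K\ell$ and $W(s)\le\Lambda$. Its Bellman equation implies (5) for the current target and known pairs, and hence for those of episode $k$. So $(\lambda,W)\in\mathcal W_k$, and the definition of $R_k(s)$ gives $\langle\lambda,d\rangle\le0$. This is a contradiction.

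Therefore $d+\tau(J+\Lambda)\le0$ for some $\tau\ge0$ and $J\in\mathcal J(s)$. Since $J\ge-K\ell$ and some $d_i>K\ell$, we have $\tau>1$. Take $\nu=1/\tau$. ∎

Fix $i$ and $T'\le T$. Unless stated otherwise, sums over $t$ now range over regular steps $t\le T'$. Let $\rho_t(s')$, $\bar\rho_t(s')$ and $\rho^u_t(s')$ be the values of $\rho(s_t,s',\cdot)$, in the episode of $t$, at $y_t(s')$, $\bar y_t(s')$ and $u_t(s')-u_t(s_t)$ respectively. Put
$$\mathsf V=\alpha\sum_t\operatorname{Var}_{\hat p_t}(y_{t,i}),\qquad \mathsf P=\kappa\sum_t\hat p_t\rho_t^2.$$

**Lemma 10.** We have
$$\alpha\sum_t\operatorname{Var}_{p_t}(\bar y_{t,i})\le4\mathsf V+O(B),\qquad \kappa\sum_t\hat p_t\bar\rho_t^2\le4\mathsf P+O(B).$$

*Proof.* Let $t$ lie in block $j\ge2$ of $z$. The variance and $\rho^2$ are convex in the label, and $\rho$ does not increase from one episode to the next, by (10). Thus $\operatorname{Var}_{p_z}(\bar y_{t,i})$ and $p_z\bar\rho_t^2$ are at most the averages of $\operatorname{Var}_{p_z}(y_{t',i})$ and $p_z\rho_{t'}^2$ over $t'$ in block $j-2$.

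Block $j$ is four times as long as block $j-2$. Blocks $0$ and $1$ contribute $O(SA)$ in total. This proves both inequalities with $p$ used throughout. By (15), exchanging $p_t$ and $\hat p_t$ changes each weighted summand by at most $e_t$. Now use (13). ∎

### Regret Decomposition

Let $Q$ be the number of excursions begun by time $T'$. At a regular step,
$$
\begin{aligned}
f_t={}&\big[f_t+\hat p_tu_t-u_t(s_t)\big]+\big[u_t(s_t)-u_t(s_{t+1})\big]\\
&+\big[\bar y_t(s_{t+1})-\hat p_t\bar y_t\big]+\big[w_t(s_{t+1})-\hat p_tw_t\big].
\end{aligned}
$$
Let $\Sigma_1,\dots,\Sigma_4$ be the sums of the $i$-th coordinates of these four brackets. Let $\Sigma_5$ be the sum of $f_{t,i}$ over excursion steps up to $T'$.

We use two counting facts. First, the regular steps split into at most $2\Lambda^4+Q$ *runs*, each consisting of consecutive times within one episode.

Second, the quantities maximized by the action rule sum to $1$, so the chosen one is positive. Hence $N(s,a)\le N(s)\pi(a|s)+1$ at all times. The differences $N(s,a)-N(s)\pi(a|s)$ sum to zero, and so
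$$\sum_a|N(s,a)-N(s)\pi(a|s)|\le2A.\tag{18}$$

**Bounding $\Sigma_1$.** At each state, the function $\Gamma_i(z,y_z)+\hat p_zu_i-u_i(s)$ has nonpositive mean under $\pi$, by (11). Its absolute value is at most $3\Lambda$. By (18), its sum over all regular steps is at most $2\Lambda^4S\cdot6A\Lambda=O(B)$. Since $q(x)\ge x^2$, (13) gives
$$\Sigma_1\le-\mathsf V-\mathsf P+O(B).\tag{19}$$

**Bounding $\Sigma_2$.** The sum telescopes on each run, and $2SK\le\Lambda/4$. Thus
$$\Sigma_2\le Q\Lambda/4+O(B).\tag{20}$$

**Bounding $\Sigma_3$.** By Lemma 6(b),(c) and Lemma 10,
$$\Sigma_3\le\tfrac\alpha4\sum_t\operatorname{Var}_{p_t}(\bar y_{t,i})+O(B)\le\mathsf V+O(B).\tag{21}$$

**Bounding $\Sigma_4$.** We first bound the amounts $R_k(s)$. Let $(\lambda,W)\in\mathcal W_k$ with $W(s)\le\Lambda$, and let $t\in\mathcal P_k(s)$. By (6) and the triangle inequality,
$$|\langle\lambda,w_t(s')\rangle|\le\rho_t^u(s')+\bar\rho_t(s').$$
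Lemma 6(d) holds for all functions simultaneously. Apply it to each action at $s$, with $\tau=\kappa/8$, to get
$$R_k(s)\le\frac\kappa4\sum_{t\in\mathcal P_k(s)}\hat p_t\big[(\rho_t^u)^2+\bar\rho_t^2\big]+\frac{8SAL}\kappa.\tag{22}$$
Over all episodes and states, the last terms sum to at most $16SAL/\alpha=O(B)$.

By (11), Lemma 7 applies to the pair $(\pi,u)$ of each episode. Together with (18), it gives
$$\kappa\sum_t\hat p_t(\rho_t^u)^2\le\sum_t\big(\psi_t(s_t)-\psi_t(s_{t+1})\big)+\sum_t\big(\psi_t(s_{t+1})-\hat p_t\psi_t\big)+O(B).$$
Here $0\le\psi_t\le\Lambda^{-31}$. The first sum telescopes on runs and is at most $2\Lambda^4+Q$. By Lemma 6(d) with $\tau=\kappa$, the second is at most
$$\kappa T\Lambda^{-62}+2\Lambda^4S^2AL/\kappa=O(B).$$
Combining this with (22) and Lemma 10, and summing over completed episodes,
$$\sum_{k,s}R_k(s)\le\mathsf P+Q+O(B).\tag{23}$$

Next, $\|w_t\|_\infty\le\Lambda$. By Lemma 6(d) with $\tau=\alpha\Lambda$, every coordinate of $x_k(s)$, and of its partial sums, is at most
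$$X:=\alpha\Lambda^3m+\frac{SAL}{\alpha\Lambda},\qquad\text{where }SX=O(B).$$
So an unfinished episode contributes at most $O(B)$ to $\Sigma_4$.

In a completed episode, $x_k(s)$ equals $R_k(s)$ plus the debt it creates. That debt equals the sum of its later decrements plus a remainder. There are three contributions to bound.

- The decrement at excursion $j$ is $\nu d(s)\le-J_j-\Lambda$.
- A remainder that is overwritten is at most $K\ell$ in every coordinate, because a regular step was taken at $s$ while it stood. These total at most $2\Lambda^4SK\ell=O(B)$.
- Each state has at most one remainder that is not overwritten. It equals $c\,(x_k(s)-R_k(s))$ with $c\in[0,1]$, and so is at most $X$.

Together with (23), this yields
$$\Sigma_4\le\mathsf P+Q-Q\Lambda-\sum_{j\le Q}J_{j,i}+O(B).\tag{24}$$

**Bounding $\Sigma_5$.** Scores and true sums differ only at plays of unknown pairs. Such a play ends its excursion, so there are at most $SAn_0$ of them. Each causes a difference of at most $2K\ell$, and $2SAn_0K\ell\le\Lambda^{48}$. Cutting the last excursion at $T'$ changes the sum by at most $K\ell L$. By Lemma 6(e),
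$$\Sigma_5\le\sum_{j\le Q}J_{j,i}+3Q+\Lambda^{48}+O(B).\tag{25}$$

### Completing the Proof

Add (19), (20), (21), (24) and (25). The terms $\mathsf V$, $\mathsf P$ and $\sum_jJ_{j,i}$ cancel. The coefficient of $Q$ is $4-3\Lambda/4<0$. Hence, summing over all steps,
$$\sum_{t=1}^{T'}f_{t,i}\le O(B)+\Lambda^{48}.$$
For $i\ge1$, the left side equals $\Delta^{(i)}(T')/\sigma_i$. For $i=0$, Lemma 8 shows that it is at least $(\Delta^{(0)}(T')-1)/\sigma_0$, and $1/\sigma_0\le K$. Now (13) gives (12). The running time is treated in Appendix E. ∎

## Appendix B. Proof of Theorem 3

Play uniformly random actions for $\lceil T^{1/3}\rceil$ steps, and let $\check p$ be the empirical kernel. The resulting chain is irreducible. So with probability tending to one, each pair is sampled $\Omega(T^{1/3})$ times and $\max_z\|\check p_z-p_z\|_1\le T^{-1/7}$. Take $T$ large enough that this has probability at least $1-\delta$, and condition on such an initial phase.

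Let $\check\mu$ maximize $\sum_z\mu(z)r(z)$ over distributions that satisfy the cost constraints and are stationary for $\check p$ up to $\ell_1$ error $T^{-1/7}$. Every optimal occupation measure is feasible here. Thus $\check\mu$ has reward at least $r^*$, satisfies the cost constraints, and is stationary for $p$ up to error $2T^{-1/7}$.

Let $\mathcal O$ be the compact set of optimal occupation measures. By compactness, the distance from $\check\mu$ to $\mathcal O$ is bounded by a deterministic quantity tending to zero.

Every measure in $\mathcal O$ has positive state marginals and induces an irreducible chain. Hence (1), as a function of the measure and the kernel, is continuous near $\mathcal O\times\{p\}$. For large $T$, its plug-in values $\check\sigma_i$ at $(\check\mu,\check p)$ therefore satisfy
$$|\check\sigma_i-\sigma_i(\pi^*)|\le\gamma\qquad\text{for all }i,$$
for some optimal stationary $\pi^*$. If the plug-in values are undefined, the algorithm sets them to $1$.

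Run VAR-CMDP with $H=\max\{1,\log T\}$ and $\sigma_i=\check\sigma_i+\gamma$. For large $T$, Lemma 1(b) verifies Assumption 2, and $\gamma\le\sigma_i\le\bar\sigma_i+2\gamma$. Also $L=O(\log T)$ and $\Lambda^{48}=o(\sqrt T)$. The initial phase adds at most $2\lceil T^{1/3}\rceil$ to each regret, so Theorem 2 gives the claim. ∎

## Appendix C. Proof of Theorem 4

We use Theorem 5 of Jaksch et al. (2010). For $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$, every algorithm has expected regret at least $0.015\sqrt{DSAT}$ on some MDP of diameter at most $D$. The instances in their proof differ only in the location of one good action. They share a reward function $r_0\in[0,1]$ and an optimal average reward $r_0^*$.

Take $D=H$. The optimal bias has span at most $D$ (Bartlett and Tewari, 2009). So by Lemma 1(a), the function $r_0^*-r_0$ satisfies (3)–(4) with variance bound $4H$.

Let $\eta=\sigma_i/(2\sqrt H)\le1$. If $i=0$, set $r=\eta r_0$. If $i\ge1$, set $c_i=-\eta r_0$ and $c_i^{ub}=-\eta r_0^*$. Set all other rewards, costs and thresholds to zero.

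In both cases $g_i=\eta(r_0^*-r_0)$, and Assumption 2 holds because $4H\eta^2=\sigma_i^2$. On some instance, the expected $i$-th regret is at least $0.015\,\eta\sqrt{HSAT}=0.0075\,\sigma_i\sqrt{SAT}$. ∎

## Appendix D. Proof of Theorem 5

Cheap actions decrease every cost regret. Any other action is taken only when all cost regrets are at most $-2$, and it raises them by at most $2$. This proves (2).

After $T_1$ steps, each cost regret is at most $-2-\max_{i\ge1}B_i$. On the event of Theorem 2, the rule therefore never returns to cheap actions. The initial phase adds at most $2T_1$ to the reward regret. ∎

## Appendix E. Computing the Policies

Split (6) according to the sign inside the absolute value and according to whether $W(s')\le3\Lambda$. This writes $\rho(s,s',x)$ as the maximum of $0$ and at most four linear programs whose objectives are affine in $x$. By duality, its epigraph is the projection of a polyhedron of polynomial size.

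The function $q$ is convex, has $8\Lambda^4$ pieces, and is nondecreasing on $[0,4\Lambda]$. So the epigraph of $\Gamma_i(z,\cdot)$ has such a description too. Multiply its constraints by $\mu(z)$, and use $\mu(z)y_z$ and the similarly scaled auxiliary variables as unknowns. Then (7)–(9) becomes a linear program of polynomial size. Pairs with $\mu(z)=0$ are never played regularly and receive the zero label. Each episode tries at most $2T+1$ targets.

Each $R_k(s)$ is also obtained from a linear program. So is each excursion policy, using the occupation measures of the transient model $\tilde p$ (Altman, 1999). A debt is only ever rescaled, so this last program can be written in terms of its initial value. For rational inputs, all coefficients then have polynomial length.

## Appendix F. Some Properties of Markov Chains

In the next two lemmas, $P$ is a transition matrix on $\mathcal S$, and $\mathbb E_s$ averages over $s'\sim P(s,\cdot)$.

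**Lemma 11.** Let $Y:\mathcal S\to[0,R]$ satisfy $\mathbb E_sY(s')\le Y(s)+\xi(s)$ with $\xi\ge0$. Then $\psi=R^2-(R-Y)^2$ takes values in $[0,R^2]$, and
$$\mathbb E_s\big[(Y(s')-Y(s))^2+\psi(s')\big]\le\psi(s)+2R\,\xi(s).$$

*Proof.* Take expectations in the identity
$$(Y(s')-Y(s))^2+\psi(s')-\psi(s)=2(R-Y(s))(Y(s')-Y(s)).\qquad∎$$

**Lemma 12.** Let $P$ be irreducible with stationary law $\mu$, and put $\omega(s,s')=\mu(s)P(s,s')$. Suppose $0\le F\le R\omega$ and
$$\mu(s)\varphi(s)\le\sum_{s'}\big(F(s',s)-F(s,s')\big)\qquad\text{for all }s.$$
Then there is $u:\mathcal S\to[0,SR]$ with $\varphi+Pu\le u$.

*Proof.* Let $\tilde\varphi(s)$ be the right side divided by $\mu(s)$. Then $\tilde\varphi\ge\varphi$, and $\tilde\varphi$ has mean zero under $\mu$. Let $u$ solve $u=\tilde\varphi+Pu$ with $\min u=0$. It remains to bound its span.

Fix $s_1\ne s_2$, and run the chain from $s_1$ until it hits $s_2$. Let $\chi(s)\mu(s)$ be the expected number of visits to $s$ before that time. Then
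$$
\begin{aligned}
u(s_1)-u(s_2)&=\sum_s\chi(s)\mu(s)\tilde\varphi(s)=\sum_{s,s'}F(s,s')\big(\chi(s')-\chi(s)\big)\\
&\le R\sum_{s,s'}\omega(s,s')\big(\chi(s')-\chi(s)\big)_+=R\sum_{s,s'}\omega(s,s')\big(\chi(s)-\chi(s')\big)_+.
\end{aligned}
$$
The last equality holds because the two marginals of $\omega$ agree.

For a level $c$, let $U=\{\chi>c\}$. The path leaves $U$ at most once more than it enters. The expected number of transitions $s\to s'$ is $\chi(s)\omega(s,s')$. So the expected number of entries is at most $c\,\omega(U^c\times U)=c\,\omega(U\times U^c)$. It follows that
$$\sum_{s\in U,\ s'\notin U}\omega(s,s')\big(\chi(s)-c\big)\le1.$$
For a given $s'$, take $c=\chi(s')$ and keep only the terms with that $s'$. This gives
$$\sum_s\omega(s,s')\big(\chi(s)-\chi(s')\big)_+\le1.$$
Summing over $s'$ proves $u(s_1)-u(s_2)\le SR$. ∎

**Proof of Lemma 1.** (a) By (3), $\mathbb E_s^{\pi^*}h_i(s')\le h_i(s)+2$. Also $\operatorname{Var}_{p_z}(h_i)\le p_z(h_i-h_i(s))^2$. Apply Lemma 11 with $R=H$ and $\xi=2$, and take $v_i=\psi$.

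(b) Let $\varphi$ have span at most $R$. For its bias function $h$, the difference $h(s)-h(s')$ is the expected sum of the centered $\varphi$ along the path from $s$ until it hits $s'$. Hence $h$ has span at most $RT_M$.

Each $g_i$ has span at most $2$ and nonpositive stationary mean under $\pi^*$. This gives (3) with spans at most $2T_M$. The variances $\operatorname{Var}_{p_z}(h_i)$ then lie in $[0,T_M^2]$ and have stationary mean $\sigma_i(\pi^*)^2$. Their bias function $v_i$ has span at most $T_M^3$, which gives (4).

Finally, averaging the inequality of part (a) under the stationary law, with $H=2T_M$, gives $\sigma_i(\pi^*)^2\le8T_M$. ∎
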